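# Short proofs of the functional LIL for τ-dependent sequences and of the MISE bounds for β-dependent sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Theorem 1 of Dedecker and Prieur (2005), the functional law of the iterated logarithm for stationary, centered, square integrable sequences which satisfy their quantile condition on the coefficients $\tau_\infty$ and have positive limiting variance. Blocks, coupling and exponential inequalities are replaced by one application of Doob's inequality. It shows that the partial sums are almost surely within $o(\sqrt n)$ of a martingale, to which the classical law applies. We also derive their density estimation rates, for summable coefficients $\beta(k)$ and bounded variation kernels or localized bases, from a single variance bound and the usual bias estimates.

*Mathematics Subject Classifications:* 60F17, 60G10, 60G42, 62G07

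*Key words or phrases:* Dependence coefficients – Law of the iterated logarithm – Martingale approximation – Density estimation

## 1. Introduction and definitions

Consider a strictly stationary sequence $(X_i)_{i\in\mathbb Z}$ of real random variables. Put $\mathcal M_p=\sigma(X_i,i\le p)$, $\mathbb E_p=\mathbb E(\cdot|\mathcal M_p)$ and $S_n=X_1+\dots+X_n$. Let $\Lambda_1(\mathbb R^l)$ be the set of functions which are 1-Lipschitz for the $\ell^1$ distance. For an integrable vector $X$ in $\mathbb R^l$ and a σ-algebra $\mathcal M$, Dedecker and Prieur (2005) define

$$\tau(\mathcal M,X)=\Big\|\sup_{f\in\Lambda_1(\mathbb R^l)}\Big|\int f\,d\mathbb P_{X|\mathcal M}-\int f\,d\mathbb P_X\Big|\Big\|_1 .$$

The coefficient $\tau_\infty(k)$ is the supremum of $l^{-1}\tau(\mathcal M_p,(X_{j_1},\dots,X_{j_l}))$ over $l\ge1$ and $p+k\le j_1<\dots<j_l$. We only need the following consequence: for $f$ in $\Lambda_1(\mathbb R^l)$,

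$$\|\mathbb E_pf(X_{p+k},\dots,X_{p+k+l-1})-\mathbb Ef(X_1,\dots,X_l)\|_1\le l\,\tau_\infty(k).\tag{1.1}$$

Let $Q(u)=\inf\{t\ge0:\mathbb P(|X_0|>t)\le u\}$. For $0\le t\le\|X_0\|_1$, let $G(t)$ be the smallest $x\ge0$ such that $\int_0^xQ(u)du=t$, and set

$$\Phi(t)=\int_0^tQ\circ G(u)\,du=\int_0^{G(t)}Q^2(u)\,du .$$

For larger $t$, set $\Phi(t)=\Phi(\|X_0\|_1)=\mathbb E(X_0^2)$. Theorem 1 of Dedecker and Prieur (2005) is the functional law of the iterated logarithm (LIL) for centered square integrable sequences with positive limiting variance, under the condition

$$\sum_{k\ge1}\Phi(\tau_\infty(k))<\infty.\tag{1.2}$$

It extends the theorem of Rio (1995) for strongly mixing sequences. Its proof, given in Dedecker and Prieur (2004), couples block sums with independent variables, deduces a Bennett-type maximal inequality, and uses it to build a strong invariance principle. For related coefficients, Dedecker, Gouëzel and Merlevède (2010) work instead with exponential inequalities for martingales.

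A more direct route starts from the decomposition of Gordin (1969, 1973),

$$S_n=M_n+Z_0-Z_n,\qquad Z_n=\sum_{k>n}\mathbb E_n(X_k),\tag{1.3}$$

where $M_n$ is a martingale. Under (1.2) the series converges in $\mathbb L^1$. But Volný and Samek (2000) showed that the LIL can fail for a square integrable martingale perturbed by an integrable coboundary. The difficulty is therefore to prove that $Z_n$ is almost surely negligible.

The closest result we know is due to Giraudo (2015, Theorem 2.4). He obtains negligibility by a blocking argument, when $Z_0\in\mathbb L^p$ and $Z_0-Z_1\in\mathbb L^{p/(p-1)}$ for some $p$ in $]1,2[$. Other martingale approaches, such as that of Zhao and Woodroofe (2008), assume $\mathbb L^2$ bounds on $\mathbb E_0(S_n)$. The criterion suited to (1.2) bears on the products $X_0\mathbb E_0(X_k)$. It was introduced by Dedecker and Rio (2000) for the weak invariance principle, whose quenched version is in Dedecker, Merlevède and Peligrad (2014).

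In Proposition 1 we show that, if $X_0\in\mathbb L^2$ and the series in (1.3) converges in $\mathbb L^1$, then the integrability of $X_0Z_0$ gives both $M_n\in\mathbb L^2$ and $Z_n=o(\sqrt n)$ almost surely. Since $Z_n^2$ need not be integrable, we write

$$z^2=2\int_0^\infty(|z|-a)_+\,da\tag{1.4}$$

and work at one level $a$ at a time, where everything is integrable. These convex functions are familiar from Doob's upcrossing inequality and Tanaka's formula, but we have not seen them used for this purpose. Apart from textbook facts, the proof of the LIL then needs only the following classical result.

**Theorem A** (Heyde and Scott (1973)). *Let $(D_i)$ be a stationary ergodic sequence of martingale differences with $0<\mathbb E(D_1^2)=\sigma^2<\infty$. Let $M_n(\cdot)$ be the polygonal line on $[0,1]$ with value $D_1+\dots+D_k$ at $k/n$. Almost surely, the sequence $(2\sigma^2n\ln\ln n)^{-1/2}M_n(\cdot)$ is relatively compact in $C([0,1])$, and its limit set is*

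$$\mathcal S=\Big\{g\text{ absolutely continuous}:g(0)=0,\ \int_0^1g'(t)^2dt\le1\Big\}.$$

The whole proof is in Section 2. Section 3, which is independent of it, treats the other principal result of Dedecker and Prieur (2005): the rates for the mean integrated square error (MISE) of density estimators, which extend those of Viennet (1997). The original argument was already short, and the gain is more modest. One bound replaces their covariance inequality and their two variance computations, with the same constants, and it also covers the trigonometric basis. Their Theorems 2 and 3, which come from work of Rio, are not considered here.

## 2. Functional LIL for τ-dependent sequences

**Theorem 1.** *Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary, centered and square integrable, and assume (1.2). Then $n^{-1}\mathrm{Var}(S_n)$ tends to $\sigma^2=\sum_{k\in\mathbb Z}\mathrm{Cov}(X_0,X_k)$. Put $S_n(t)=S_{[nt]}+(nt-[nt])X_{[nt]+1}$. If $\sigma>0$, then almost surely the sequence $(2\sigma^2n\ln\ln n)^{-1/2}S_n(\cdot)$ is relatively compact in $C([0,1])$ and its limit set is $\mathcal S$.*

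*Remark 1.* This is the statement of Dedecker and Prieur (2005), except that the factor $n^{-1}$ is missing there by a misprint. Inequality (1.1) also holds for the weaker coefficient defined in their equation (7.16), so the proof covers their Remark 7 as well.

Only the law of the sequence matters. We therefore take the $X_i$ to be the coordinates on $\mathbb R^{\mathbb Z}$, and write $T$ for the shift. We exclude the trivial case $X_0=0$.

### 2.1. Martingale approximation

**Proposition 1.** *Assume that $X_0\in\mathbb L^2$, that $Z_0=\sum_{k\ge1}\mathbb E_0(X_k)$ converges in $\mathbb L^1$, and that $X_0Z_0$ is integrable. Put $Z_k=Z_0\circ T^k$ and $D_k=X_k+Z_k-Z_{k-1}$. Then*

1. *$n^{-1/2}\max_{0\le k\le n}|Z_k|$ tends to zero almost surely.*
2. *$(D_k)$ is a stationary sequence of martingale differences, and $\mathbb E(D_1^2)=\mathbb E(X_0^2+2X_0Z_0)$.*

*Proof.* By the definition of $Z_k$,

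$$\mathbb E_{k-1}(X_k+Z_k)=Z_{k-1},\tag{2.1}$$

so the $D_k$ are stationary, integrable martingale differences. For $a>0$, put

$$\psi_a(z)=(|z|-a)_+,\qquad A_k(a)=\psi_a(X_k+Z_k)-\psi_a(Z_k),\qquad \ell(a)=\mathbb E|A_0(a)| .$$

Consider the interval with endpoints $|Z_0|$ and $|X_0+Z_0|$. The length of its part above $a$ is $|A_0(a)|$. Hence $\ell$ is nonincreasing. Moreover $A_0(a)$ does not change sign as $a$ varies, so (1.4) gives

$$2\int_0^\infty A_0(a)\,da=X_0^2+2X_0Z_0,\qquad 2\int_0^\infty\ell(a)\,da=\|X_0^2+2X_0Z_0\|_1<\infty.\tag{2.2}$$

*Proof of 1.* Let $Y_k=\psi_a(Z_k)+\sum_{i=1}^k|A_i(a)|$. Then

$$Y_k-Y_{k-1}\ge\psi_a(X_k+Z_k)-\psi_a(Z_{k-1}).$$

By (2.1) and Jensen's inequality, $(Y_k)_{k\ge0}$ is a nonnegative submartingale. Since $|Z_k|\ge2a$ implies $Y_k\ge a$, Doob's inequality yields

$$\mathbb P\Big(\max_{0\le k\le n}|Z_k|\ge2a\Big)\le\frac{\mathbb E(Y_n)}a\le\frac{\|Z_0\|_1+n\,\ell(a)}a.\tag{2.3}$$

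Fix $\varepsilon>0$, and take $n=4^j$ and $a=\varepsilon2^j$. The bound becomes $\varepsilon^{-1}\big(2^{-j}\|Z_0\|_1+2^j\ell(\varepsilon2^j)\big)$. It is summable in $j$, because $\ell$ is nonincreasing and integrable. By the Borel–Cantelli lemma, $2^{-j}\max_{0\le k\le4^j}|Z_k|$ tends to zero almost surely. Item 1 follows by choosing $j$ with $4^{j-1}<n\le4^j$.

*Proof of 2.* Let $\psi_a'(z)=\mathrm{sign}(z)\mathbb 1_{|z|>a}$, whose integral over $a>0$ is $z$. By (1.4),

$$(y-z)^2=2\int_0^\infty\big(\psi_a(y)-\psi_a(z)-\psi_a'(z)(y-z)\big)\,da,$$

and the integrand is nonnegative by convexity. Take $y=X_1+Z_1$ and $z=Z_0$, so that $y-z=D_1$. The variable $\psi_a'(Z_0)D_1$ has mean zero. Tonelli's theorem and stationarity give

$$\mathbb E(D_1^2)=2\int_0^\infty\big(\mathbb E\psi_a(X_1+Z_1)-\mathbb E\psi_a(Z_0)\big)\,da=2\int_0^\infty\mathbb E(A_0(a))\,da .$$

By (2.2) and Fubini's theorem, this equals $\mathbb E(X_0^2+2X_0Z_0)$. □

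### 2.2. Comparison of conditions

Put $\gamma_k=\|\mathbb E_0(X_k)\|_1$. For a centered sequence, (1.1) gives $\gamma_k\le\min(\tau_\infty(k),\|X_0\|_1)$.

**Lemma 1.** *Assume that $X_0$ is centered and square integrable.*

1. *For $k\ge1$, $\|X_0\mathbb E_0(X_k)\|_1\le\Phi(\gamma_k)$.*
2. *If $\tau_\infty(k)$ tends to zero, then $T$ is ergodic.*

*Remark 2.* Item 1 is a case of the covariance inequality of Dedecker and Doukhan (2003), and item 2 is routine. We prove both for completeness.

*Proof of 1.* We may assume that $\gamma_k>0$. Put $x=G(\gamma_k)$, $a=Q(x)$ and $\xi_i=(|X_i|-a)_+$. We have $|X_i|\le a+\xi_i$, and $\mathbb E(\xi_0\xi_k)\le\mathbb E(\xi_0^2)$ by the Cauchy–Schwarz inequality. Therefore

$$\|X_0\mathbb E_0(X_k)\|_1\le a\gamma_k+\mathbb E(\xi_0|X_k|)\le a\gamma_k+\mathbb E(\xi_0(a+\xi_0)).$$

Under Lebesgue measure on $]0,1[$, the nonincreasing function $Q$ has the law of $|X_0|$. So the last expectation equals $\int_0^x(Q(u)-a)Q(u)\,du=\Phi(\gamma_k)-a\gamma_k$.

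*Proof of 2.* Let $B$ be an invariant event and let $\varepsilon>0$. Choose $\eta=f(X_{-m},\dots,X_m)$, with $f$ Lipschitz, such that $\|\mathbb 1_B-\eta\|_1\le\varepsilon$. By invariance, $\|\mathbb 1_B-\eta\circ T^k\|_1\le\varepsilon$ for all $k$. Thus, for every $p$,

$$\|\mathbb E_p(\mathbb 1_B)-\mathbb P(B)\|_1\le2\varepsilon+\|\mathbb E_p(\eta\circ T^k)-\mathbb E(\eta)\|_1 .$$

By (1.1) the last term tends to zero as $k\to\infty$. Hence $\mathbb E_p(\mathbb 1_B)=\mathbb P(B)$. Letting $p\to\infty$ gives $\mathbb 1_B=\mathbb P(B)$ almost surely. □

### 2.3. Proof of Theorem 1

The function $\Phi$ is nondecreasing and concave, so $\Phi(t)\ge c\min(t,\|X_0\|_1)$ with $c=\mathbb E(X_0^2)/\|X_0\|_1$. Thus (1.2) implies that $\sum\tau_\infty(k)$ is finite. By Lemma 1, $T$ is ergodic and

$$\sum_{k\ge1}\|\mathbb E_0(X_k)\|_1+\sum_{k\ge1}\|X_0\mathbb E_0(X_k)\|_1<\infty .$$

In particular the covariances are absolutely summable, and

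$$\frac{\mathrm{Var}(S_n)}n=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\mathrm{Cov}(X_0,X_k)\longrightarrow\sigma^2=\mathbb E(X_0^2+2X_0Z_0).$$

Proposition 1 applies, and the $D_k$ are stationary ergodic martingale differences with variance $\sigma^2$. Since $S_k=D_1+\dots+D_k+Z_0-Z_k$,

$$\sup_{0\le t\le1}|S_n(t)-M_n(t)|\le2\max_{0\le k\le n}|Z_k|=o(\sqrt n)\quad\text{almost surely}.$$

If $\sigma>0$, the conclusion follows from Theorem A. □

*Remark 3.* Tuples of future variables were used only to prove ergodicity. For an ergodic sequence, the same proof gives Theorem 1 with (1.2) weakened to $\sum_{k\ge1}\Phi(\gamma_k)<\infty$.

## 3. MISE for β-dependent sequences

In this section $(X_i)_{i\ge0}$ is strictly stationary, with no moment assumption. Write $F_X$ and $F_{X|\mathcal M}$ for the distribution function of $X$ and its conditional version. Put

$$b(\mathcal M,X)=\sup_t|F_{X|\mathcal M}(t)-F_X(t)|,\qquad\beta(k)=\mathbb E\,b(\sigma(X_0),X_k),\qquad B_n=\sum_{k=1}^{n-1}\beta(k).$$

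A function $g$ is BV if it is left continuous and its total variation $\|dg\|$ is finite. In that case $g(x)=g(-\infty)+\int\mathbb 1_{t<x}\,dg(t)$. Integrating this formula gives the classical inequality of Koksma: for probabilities $\mu$ and $\nu$,

$$\Big|\int g\,d(\mu-\nu)\Big|=\Big|\int(F_\mu-F_\nu)\,dg\Big|\le\|dg\|\sup_t|F_\mu(t)-F_\nu(t)|.\tag{3.1}$$

### 3.1. Variance inequalities

We view an estimator as an empirical mean in a Hilbert space, and apply (3.1) to the scalar product.

**Proposition 2.** *Let $\Psi$ be a measurable map from $\mathbb R$ to a separable real Hilbert space, and let $\Gamma(y,z)=\langle\Psi(y),\Psi(z)\rangle$. Assume that, for every $y$, $\Gamma(y,y)\le U$ and $\Gamma(y,\cdot)$ is BV with variation at most $V$. Then*

$$n\,\mathbb E\Big\|\frac1n\sum_{i=1}^n\Psi(X_i)-\mathbb E\Psi(X_0)\Big\|^2\le U+2VB_n .$$

*Proof.* The left side equals $c_0+2\sum_{k=1}^{n-1}(1-k/n)c_k$, where

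$$c_k=\mathbb E\Gamma(X_0,X_k)-\|\mathbb E\Psi(X_0)\|^2=\mathbb E\int\Gamma(X_0,z)\,(\mathbb P_{X_k|\sigma(X_0)}-\mathbb P_{X_k})(dz).$$

We have $c_0\le U$, and $|c_k|\le V\beta(k)$ by (3.1). □

*Example 1: kernels.* Let $K$ be BV and integrable, and put $K_h=h^{-1}K(\cdot/h)$. The kernel estimator is $f_n=n^{-1}\sum_{i=1}^n\Psi(X_i)$, where $\Psi(y)=K_h(\cdot-y)\in\mathbb L^2(\mathbb R)$. The function $\Gamma(y,z)=\int K_h(x-y)K_h(x-z)\,dx$ is continuous in $z$. By the triangle inequality, its variation is at most $\|dK_h\|\int|K_h|$. Hence

$$nh\int\mathrm{Var}(f_n(x))\,dx\le\int K^2+2B_n\|dK\|\int|K|.\tag{3.2}$$

*Example 2: projections.* Let $\varphi_1,\dots,\varphi_m$ be BV and orthonormal in $\mathbb L^2(\mathbb R)$. The projection estimator $f_n$ corresponds to $\Psi(y)=\sum_j\varphi_j(y)\varphi_j$. Here $\Gamma(y,z)=\sum_j\varphi_j(y)\varphi_j(z)$, so

$$n\int\mathrm{Var}(f_n(x))\,dx\le\sup_y\sum_{j=1}^m\varphi_j^2(y)+2B_n\sup_y\sum_{j=1}^m|\varphi_j(y)|\,\|d\varphi_j\|.\tag{3.3}$$

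Inequalities (3.2) and (3.3) are Propositions 3 and 4 of Dedecker and Prieur (2005).

*Example 3: the trigonometric basis.* Suppose that $X_0$ takes its values in $[0,1]$, and let $f_n$ be the projection estimator on trigonometric polynomials of degree at most $m$, with $m\ge1$. The coefficient of $B_n$ in (3.3) is then of order $m^2$. The standard device of majorizing by a positive kernel restores the order $m$.

Put $\rho=e^{-1/m}$. Take $\Psi(y)=(\rho^{|j|/2}e^{2\pi ijy})_{j\in\mathbb Z}$ on $[0,1]$ and $\Psi(y)=\Psi(0)$ elsewhere, viewing complex $\ell^2$ as a real Hilbert space. On $[0,1]^2$, $\Gamma$ is the Poisson kernel at $y-z$. It is positive and unimodal on the circle, with maximum $(1+\rho)/(1-\rho)\le2m+1$. So we may take $U=2m+1$ and $V=2U$. Since $e\rho^{|j|}\ge1$ for $|j|\le m$, Parseval's identity gives

$$n\int_0^1\mathrm{Var}(f_n(x))\,dx\le e\,(2m+1)(1+4B_n).$$

Dedecker and Merlevède (2016, Remark 4.1) mention this basis as an obstacle in their study of $\mathbb L^p$ risks. The bound above concerns $p=2$ only.

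### 3.2. Application to kernel and projection estimators

Let $I$ be $\mathbb R$ or $[0,1]$, and let $\Delta_uf=f(\cdot+u)-f$. Put $\omega_r(f,t)=\sup_{0\le u\le t}\|\Delta_u^rf\|_2$, the norm being taken over the $x$ such that $[x,x+ru]\subset I$. A function $f$ of $\mathbb L^2(I)$ is in $\mathrm{Lip}^*(s,2,I)$ if $t^{-s}\omega_{[s]+1}(f,t)$ is bounded. The $\mathbb L^2$ Sobolev space of order $r$ is denoted by $W_r(\mathbb R)$. The next statement gathers Corollaries 1–3 of Dedecker and Prieur (2005).

**Theorem 2.** *Assume that $X_0$ has density $f$ and that $\sum\beta(k)<\infty$. Let $s>0$ and $N=n^{1/(2s+1)}$. Then $\mathbb E\int_I(f_n-f)^2\le Cn^{-2s/(2s+1)}$, with $C$ independent of $n$, in each of the following cases.*

1. *$I=\mathbb R$, and $f_n$ is the kernel estimator with $h=1/N$. The kernel is BV and integrable, and for some integer $r\ge1$,*
$$\|g-K_t*g\|_2^2\le C_Kt^{2r}\|g^{(r)}\|_2^2\quad\text{for all }g\in W_r(\mathbb R),\ t>0.\tag{3.4}$$
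*Either $f\in\mathrm{Lip}^*(s,2,\mathbb R)$ with $r-1\le s<r$, or $f\in W_r(\mathbb R)$ with $s=r$.*
2. *$I=[0,1]$, and the restriction of $f$ is in $\mathrm{Lip}^*(s,2,I)$. The estimator projects on piecewise polynomials of degree at most $r$ over $[N]$ equal cells, where $r>s-1$.*
3. *$I=\mathbb R$, and $f\in\mathrm{Lip}^*(s,2,\mathbb R)$ is supported in $[-L,L]$. We are given a compactly supported orthonormal wavelet basis of class $C^r$ (BV if $r=0$), where $r>s-1$, with the translates of the father wavelet at level $0$. The estimator projects on the basis functions of level at most $J=[\log_2N]$ whose supports meet $[-L,L]$.*

The bias does not involve the dependence. In cases 2 and 3 we quote the same deterministic estimate as Dedecker and Prieur, from Lemma 12 of Barron, Birgé and Massart (1999). Under the assumptions above, the $\mathbb L^2(I)$ distance from $f$ to its orthogonal projection is $O(k^{-s})$ for piecewise polynomials over $k$ equal cells, and $O(2^{-Js})$ for wavelets up to level $J$.

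*Proof.* Since $N/n=N^{-2s}$, it suffices to show that the integrated variance is $O(N/n)$ and that the squared bias is $O(N^{-2s})$.

In case 1 the variance bound is (3.2). In case 2, use the rescaled Legendre polynomials on the cells, taken open on the left. Their supremum and variation are $O(\sqrt N)$, and at most $r+1$ of them are nonzero at any point. In case 3, the functions of level $j$ have supremum and variation $O(2^{j/2})$, and their supports have bounded overlap. In both cases the two suprema in (3.3) are $O(N)$.

Only the bias in case 1 remains, and for $s=r$ it is bounded by (3.4). Suppose that $s<r$, and let $\hat K(\xi)=\int e^{-i\xi x}K(x)\,dx$. Apply (3.4) with $t=1$ to functions whose Fourier transform is the indicator of a bounded symmetric set. This gives $|1-\hat K(\xi)|^2\le C_K|\xi|^{2r}$. Since $\hat K$ is also bounded,

$$|1-\hat K(\xi)|^2\le C\Big(2-\frac{2\sin\xi}\xi\Big)^r\le C\int_0^1|e^{iu\xi}-1|^{2r}du,$$

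where the last step is Jensen's inequality. By Plancherel's theorem,

$$\|f-K_h*f\|_2^2\le C\int_0^1\|\Delta_{uh}^rf\|_2^2\,du\le C\,\omega_r(f,h)^2=O(h^{2s}).\qquad\square$$

### 3.3. Covariance inequalities

Proposition 1 of Dedecker and Prieur (2005) was not needed above, but we include it for completeness. The proof is their Fubini argument, which follows Yu (1993), with a centering in place of their independent copy.

Call $g$ σ-BV if $g(y)-g(x)=dg([x,y[)$ for $x<y$, where $dg$ is a σ-finite signed measure with at least one finite Jordan part. Put $\phi(\mathcal M,X)=\sup_t\|F_{X|\mathcal M}(t)-F_X(t)\|_\infty$.

**Proposition 3.** *If $g$ is σ-BV and $Y$, $g(X)$ and $Yg(X)$ are integrable, then*

$$\mathrm{Cov}(Y,g(X))=-\int\mathrm{Cov}(Y,\mathbb 1_{X\le t})\,dg(t).$$

*If moreover $Y$ is $\mathcal M$-measurable, then*

1. $|\mathrm{Cov}(Y,g(X))|\le\|Y\|_\infty\int\|F_{X|\mathcal M}(t)-F_X(t)\|_1\,|dg|(t)$.
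2. $|\mathrm{Cov}(Y,g(X))|\le\|dg\|\,\mathbb E(|Y|\,b(\mathcal M,X))\le\|dg\|\,\|Y\|_1\,\phi(\mathcal M,X)$.

*Proof.* We have $g(X)-g(0)=\int(\mathbb 1_{0\le t}-\mathbb 1_{X\le t})\,dg(t)$. Up to sign, the integrand is the indicator of an interval. The $|dg|$-measure of that interval is at most $|g(X)-g(0)|+2c$, where $c$ is the mass of a finite Jordan part. We may therefore multiply by $Y-\mathbb E(Y)$ and apply Fubini's theorem, which gives the identity.

If $Y$ is $\mathcal M$-measurable, then $\mathrm{Cov}(Y,\mathbb 1_{X\le t})=\mathbb E\big(Y(F_{X|\mathcal M}(t)-F_X(t))\big)$. This gives item 1 and the first bound of item 2. The supremum defining $b(\mathcal M,X)$ may be taken over rational $t$, so $b(\mathcal M,X)\le\phi(\mathcal M,X)$ almost surely, which gives the second. □

## References

1. Barron, A., Birgé, L., Massart, P.: Risk bounds for model selection via penalization. Probab. Theory Relat. Fields **113**, 301–413 (1999)
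2. Dedecker, J., Doukhan, P.: A new covariance inequality and applications. Stochastic Process. Appl. **106**, 63–80 (2003)
3. Dedecker, J., Gouëzel, S., Merlevède, F.: Some almost sure results for unbounded functions of intermittent maps and their associated Markov chains. Ann. Inst. H. Poincaré Probab. Statist. **46**, 796–821 (2010)
4. Dedecker, J., Merlevède, F.: Density estimation for β-dependent sequences. arXiv:1605.05055 (2016)
5. Dedecker, J., Merlevède, F., Peligrad, M.: A quenched weak invariance principle. Ann. Inst. H. Poincaré Probab. Statist. **50**, 872–898 (2014)
6. Dedecker, J., Prieur, C.: Coupling for τ-dependent sequences and applications. J. Theoret. Probab. **17**, 861–885 (2004)
7. Dedecker, J., Prieur, C.: New dependence coefficients. Examples and applications to statistics. Probab. Theory Relat. Fields **132**, 203–236 (2005)
8. Dedecker, J., Rio, E.: On the functional central limit theorem for stationary processes. Ann. Inst. H. Poincaré Probab. Statist. **36**, 1–34 (2000)
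9. Giraudo, D.: Integrability conditions on coboundary and transfer function for limit theorems. arXiv:1505.05763 (2015)
10. Gordin, M.I.: The central limit theorem for stationary processes. Soviet Math. Dokl. **10**, 1174–1176 (1969)
11. Gordin, M.I.: Abstracts of Communications, International Conference on Probability Theory, Vilnius, 1973
12. Heyde, C.C., Scott, D.J.: Invariance principles for the law of the iterated logarithm for martingales and processes with stationary increments. Ann. Probab. **1**, 428–436 (1973)
13. Rio, E.: The functional law of the iterated logarithm for stationary strongly mixing sequences. Ann. Probab. **23**, 1188–1203 (1995)
14. Viennet, G.: Inequalities for absolutely regular sequences: application to density estimation. Probab. Theory Relat. Fields **107**, 467–492 (1997)
15. Volný, D., Samek, P.: On the invariance principle and the law of iterated logarithm for stationary processes. In: Mathematical Physics and Stochastic Analysis, 424–438. World Scientific, 2000
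16. Yu, H.: A Glivenko-Cantelli lemma and weak convergence for empirical processes of associated sequences. Probab. Theory Relat. Fields **95**, 357–370 (1993)
17. Zhao, O., Woodroofe, M.: Law of the iterated logarithm for stationary processes. Ann. Probab. **36**, 127–142 (2008)
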